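# SEMIDEFINITE DUALITY OF UNIFORM SIZE FOR NONSMOOTH QUASICONVEX POLYNOMIAL MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Every sublevel set of a polynomial that is quasiconvex on $\mathbb R^n$ is shown to have a semidefinite representation whose size is bounded in terms of $n$ and the degree alone. No curvature, smoothness, compactness or Slater condition is needed. The bound is computable, but we give no estimate for it. For multiobjective programs whose functions are finite maxima of such polynomials, this gives an exact dual without a constraint qualification. For each fixed objective vector, the dual constraints are linear matrix inequalities in the multipliers.

## 1. Introduction

We study the problem

$$\text{(MP)}\qquad \min\ \big(f_1(x),\dots,f_q(x)\big)\quad\text{such that}\quad g_j(x)\leqslant0\ (j\in J),\quad x\in X.$$

Here $J$ is finite, and each $f_i$ and $g_j$ is a maximum of finitely many polynomials that are quasiconvex on $\mathbb R^n$. The set $X$ is a projection of the solution set of a linear matrix inequality (LMI), for example a polyhedron.

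Ben-Israel, Ben-Tal and Zlobec [2] removed constraint qualifications from convex programming by means of cones of directions of constancy. Egudo, Weir and Mond [6] built multiobjective duals from these cones, and Zhou and Sun [18] proposed a mixed dual for nonsmooth pseudoconvex data. These duals are nonconvex, and they contain cones and index sets that must be found separately. The duality theorems of [18] also assume that certain sums of objectives and constraints are pseudoconvex.

Ramana's dual [14] avoids these difficulties, but it requires a description by LMIs. Helton and Nie [10, 11] obtained such descriptions for compact sets under sum-of-squares convexity or positive curvature. In the curvature case they give no estimate of the size. Scheiderer obtained second-order cone descriptions for closed convex semialgebraic sets in the plane [16] and for bodies with Nash-smooth, positively curved boundary [17]. He also showed that some convex semialgebraic sets have no semidefinite description [15].

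We prove that quasiconvexity of the defining polynomial is sufficient, and that it controls the size:

> *There is a number $N(n,d)$ such that every sublevel set of every quasiconvex polynomial of degree at most $d$ on $\mathbb R^n$ has a semidefinite representation of size $N(n,d)$.*

These sets can have flat points, and their boundaries need not be $C^2$. Uniformity matters for (MP), because a dual problem must treat all levels of each objective at once. It also gives a dual of polynomial size when each polynomial has bounded degree and depends on a bounded number of linear forms.

Section 2 estimates the gap between a level set and its tangent planes. Section 3 shows that this gap is comparable to a squared Euclidean distance after a semialgebraic embedding. Section 4 shows that finite-rank kernels with this property are sums of squares. Section 5 contains the representation and duality theorems.

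Several ideas are borrowed. The passage from a factorised gap function to an LMI is explained in [8], and testing sums of squares over real closed fields is Scheiderer's tensor evaluation [16]. The rescaling in Section 3 comes from Monge–Ampère theory [9]. Lemma 4.2 is in the spirit of Lipschitz preparation [13], and Lemma 4.3 uses a Noetherian argument from [5].

## 2. Preliminary Concepts and Results

For $u,v\in\mathbb R^q$, write $u\leqq v$ for the componentwise order, and $u\leqslant v$ if in addition $u\ne v$. A feasible $x^*$ is *efficient* if no feasible $x$ has $f(x)\leqslant f(x^*)$. A function is *quasiconvex* if its sublevel sets are convex.

**Definition 2.1.** A *semidefinite representation of size $N$* of a set $C$ is an identity
$$C=\Big\{x \Bigm| \exists z\in\mathbb R^N:\ A_0+\sum x_iA_i+\sum z_lB_l\succeq0\Big\}$$
with symmetric matrices of order at most $N$. A set that has one is called a *shadow*.

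Affine images, affine preimages and finite intersections of shadows are shadows. So is the convex hull of finitely many bounded shadows [11]. These constructions work over every real closed field.

A quasiconvex polynomial $g$ has two elementary properties (compare [1]).

- **(Q1)** On a line, either $g$ is constant, or $g(z)<\max\{g(x),g(y)\}$ whenever $z$ is strictly between $x$ and $y$.
- **(Q2)** If $g$ is bounded above on a line, it is constant on every parallel line.

The first holds because $g$ is monotone on each side of its minimum and constant on no interval. For the second, all high sublevel sets contain the line and so are invariant along it. Thus $g$ is bounded above on each parallel line, and (Q1) applies.

**Lemma 2.2.** *Let $g$ be a quasiconvex polynomial of degree at most $d$ on $\mathbb R^m\times\mathbb R$ that takes a negative value, and put $n=m+1$. Suppose that $C=\{g\leqslant0\}$ contains no line and that either*

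*(I) $(0,1)$ is a recession direction of $C$, or*

*(II) $C$ lies between the balls of radii $1$ and $n$ about the origin.*

*Put $\varphi(x)=\min\{t\mid(x,t)\in C\}$. Let $x,h$ range over $\mathbb R^m$ in case (I), and over a ball of suitable radius $\rho(n,d)$ in case (II). Then $\varphi$ is differentiable at $x$, and*
$$F(x,y)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)$$
*satisfies $F(x,x+h)>0$ for $h\neq0$ and*
$$F(x,x+sh)\leqslant C_{n,d}\,s^2F(x,x+h)\qquad(|s|\leqslant2).\tag{2.1}$$
*In case (II) also $F(x,x+h)\geqslant c(n,d,\varepsilon)>0$ for $|h|\geqslant\varepsilon$.*

PROOF: Constants implied by $\lesssim$ and $\asymp$ depend only on $n,d$. In case (I), each $g(x,\cdot)$ is bounded above on an upward ray and is nonconstant by (Q2). It therefore tends to $-\infty$, so $\varphi$ is finite everywhere.

Take a subgradient $p$ of $\varphi$ at $x$, let $h\ne0$, and put
$$\omega(s)=\varphi(x+sh)-\varphi(x)-s\,p\cdot h,\qquad H(s,t)=g(x+sh,\ \varphi(x)+s\,p\cdot h+t).$$
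We have $\omega(s)>0$ for $s\ne0$, since otherwise $g$ would vanish on a line. Also $H\geqslant0$ for $t\leqslant0$. If $\rho$ is small, $H(0,2\omega(s))\leqslant0$ for $|s|\leqslant4$.

Put $a(s)=H(s,0)$ and $b(t)=H(0,-t)$. On the triangle with vertices $(0,0)$, $(s,0)$, $(0,-t)$, where $t>0$, we have $0\leqslant H\leqslant a(s)+b(t)$. By equivalence of norms, the maximum of $|H|$ on $[-|s|,|s|]\times[-t,t]$ is $\asymp a(s)+b(t)$. We claim that
$$a(s)\asymp b(\omega(s))\qquad(|s|\leqslant4).\tag{2.2}$$

If not, rescale a sequence of counterexamples. In the limit we obtain a quasiconvex polynomial $\bar H$ with $\bar H(0,0)=\bar H(1,1)=0$ and $\bar H(0,2)\leqslant0$, and with one of the following properties.

- It vanishes on the vertical axis and $\bar H(1,0)=1$. This contradicts (Q2).
- It vanishes on the horizontal axis and $\bar H(0,-1)=1$. Then it depends only on $t$, and its values at $t=0,1,2$ contradict (Q1).

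This proves (2.2). The polynomials $a(s)$, $a(-s)$ and $b(s)$ increase from $0$ for $s\geqslant0$, so each is comparable to its largest monomial in absolute value. Hence $b(t)\lesssim b(t')$ implies $t\lesssim t'$, and (2.2) gives $\omega(-s)\asymp\omega(s)\asymp\omega(2s)$.

Let $c(s)=-\partial_tH(s,0)$. At $(s,0)$, the derivative of $H$ towards any point of $\{H\leqslant0\}$ is nonpositive. Using the points $(s,\omega(s))$ and $(2s,\omega(2s))$, we get
$$c(s)\geqslant0,\qquad sa'(s)\leqslant c(s)\,\omega(2s)\qquad(|s|\leqslant2).$$
Together with the bound on $H$ and (2.2), this gives
$$\omega(s)\asymp a(s)\Big/\max_{|s'|\leqslant s}c(s')\qquad(0<s\leqslant1).$$

A polynomial that is nonnegative on $[-s,s]$ has maximum there comparable to that of its even part. So $(0,1]$ splits into boundedly many intervals, on each of which $\omega(s)$ is comparable to a multiple of $s^{2j}$ for an integer $j$. Since $\omega(s)/s$ is nondecreasing, the endpoints of an interval with $j\leqslant0$ have bounded ratio. Therefore $\omega(s)\lesssim s^2\omega(1)$ for $|s|\leqslant2$. This proves differentiability and (2.1).

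If the last assertion failed, a limit of normalised polynomials $g$ would vanish on a segment, and by (Q2) be constant along its direction. This limit is nonpositive on the unit ball and nonnegative outside the ball of radius $n$. It would vanish identically, a contradiction. ∎

**Example 2.3.** For $x\in\mathbb R^2$ let $g(x,t)=v^3+v|x|^4-x_1^6$, where $v=(|x|^2-t)/\varepsilon$. Then $\{g\leqslant\alpha\}$ is the epigraph of $|x|^2-\varepsilon v_\alpha(x)$, where $v_\alpha(x)$ is the real root of $v^3+v|x|^4-x_1^6=\alpha$. This root is smooth for $(x,\alpha)\ne0$, and $v_{\lambda^6\alpha}(\lambda x)=\lambda^2v_\alpha(x)$. Its Hessian in $x$ is therefore bounded, so $g$ is quasiconvex for small $\varepsilon>0$. But $v_0$ is homogeneous of degree two and is not a quadratic form. Hence the boundary of $\{g\leqslant0\}$ is not $C^2$.

To obtain uniform bounds, we work over an arbitrary real closed field $k\supseteq\mathbb R$. *Definable* means semialgebraic over $k$. Fix a $|k|^+$-saturated real closed extension $\mathbb U$ of $k$, and extend definable objects to it. Lemma 2.2 holds over both fields by Tarski's principle.

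From now on:

- $a\lesssim b$ means $|a|\leqslant C|b|$ for some **real** $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
- $a\ll b$ means $|a|\leqslant\varepsilon|b|$ for every real $\varepsilon>0$, and $a\approx b$ means $a-b\ll b$.
- An element $a\lesssim1$ is *finite* and has a standard part $\operatorname{st}a\in\mathbb R$. An element $a\ll1$ is *infinitesimal*.

The real closure $k\langle x\rangle$ of $k(x)$ consists of the values at $x$ of definable functions. A *conjugate* of $x$ is a point lying in the same definable sets as $x$. We use the following standard facts.

- **(F1)** By saturation, a condition semialgebraic over $\mathbb U$ that holds at all conjugates of $x$ holds on a definable set containing $x$. For an estimate $\lesssim$, a single real constant serves.
- **(F2)** After reordering coordinates, any point has the form $(y,\theta(y))$, where $y$ is algebraically independent over $k$ and $\theta$ is an everywhere defined definable map with a real Lipschitz constant. To see this, choose the coordinates giving the largest minor of the tangent space, so that $\nabla\theta(y)$ is finite. A semialgebraic map with bounded gradient is piecewise Lipschitz, uniformly in families [12], and McShane's formula extends it.
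- **(F3)** The standard part of a set semialgebraic over $\mathbb U$ is semialgebraic [4].
- **(F4)** Real Nash germs at $0$ form a Noetherian henselian ring. Up to a constant, each is a coordinate of the solution $z(\mu)$, $z(0)=0$, of a polynomial system $z=H(\mu,z)$ with $H(0,0)=0$ and $\partial_zH(0,0)=0$ [3].
- **(F5)** A henselian valued field of residue characteristic zero has no proper algebraic extension with the same value group and residue field [7].

## 3. A Euclidean Model for the Gap Function

Let $F$ be as in Lemma 2.2, over $k$. Put $\Omega=k^m$ in case (I). In case (II), let $\Omega$ be a closed ball about $0$ of real radius so small that all points used below stay in the range of (2.1).

Put $p(h)=F(x,x+h)$. Convexity and (2.1) give $p(e+h)\lesssim p(e)+p(h)$. Hence, for $|t|\leqslant1$,
$$t\,\nabla p(e)\cdot h\leqslant p(e+th)\lesssim p(e)+t^2p(h).$$
Take $e=y-x$ and write $\Delta=\nabla\varphi(y)-\nabla\varphi(x)$. We obtain
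$$F(y,z)\lesssim F(x,y)+F(x,z),\qquad F(y,x)\asymp F(x,y),\tag{3.1}$$
$$|\Delta\cdot h|\lesssim F(x,y)+\sqrt{F(x,y)F(x,x+h)}.\tag{3.2}$$
We also have the identity
$$F(y,z)-F(x,z)=F(y,x)-\Delta\cdot(z-x).\tag{3.3}$$

Call a function $\psi$ *$F$-Lipschitz* if $|\psi(x)-\psi(y)|\lesssim\sqrt{F(x,y)}$. By (3.1)–(3.3), the functions $\sqrt{a+F(\cdot,z)}$, $a\geqslant0$, are $F$-Lipschitz with a common constant.

Let $x$ be a $\mathbb U$-point of $\Omega$ and let $\delta>0$, with $\delta$ infinitesimal in case (II). By (2.1) and John's theorem, the set $\{h\mid F(x,x+h)\leqslant\delta\}$ lies between two real multiples of an ellipsoid $T(\text{unit ball})$. Choose $T$ lower triangular with positive diagonal. The *picture* at $(x,\delta)$ is
$$G(u)=\operatorname{st}\big(F(x,x+Tu)/\delta\big),\qquad u\in\mathbb R^m.$$
It is determined up to a linear change of variables. It is convex, semialgebraic by (F3), and positive off $0$.

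Standard parts of gradients are subgradients of $G$, and (2.1) passes to standard parts. Thus $G$ is $C^1$, its gap function is
$$F_G(u,v)=\operatorname{st}\big(F(x+Tu,x+Tv)/\delta\big),$$
and all the estimates above hold for $F_G$. In particular $G(u)\gtrsim|u|^2$ for $|u|\geqslant1$. Define the subspaces
$$Q=\{e\mid G(te)/t^2\text{ is bounded as }t\to\infty\},\qquad V=\{e\mid G(te)/t^2\to0\text{ as }t\to0\}.$$
By (3.1), each shifted picture $F_G(b,b+\cdot)$ has the same $Q$. Call $G$ *homogeneous* if for every real $\lambda>0$ some matrix $A$ satisfies $G\circ A=\lambda G$.

**Lemma 3.1.** *Suppose $\delta=\delta(x)$ and $T=T(x)$ are values of definable functions. Let $x'$ be a conjugate of $x$ with $F(x,x')\lesssim\delta$ and $\delta(x')\approx\delta$. Then for every real $u$,*
$$\alpha(u):=\operatorname{st}T^{-1}\big(x'+T(x')u-x\big)\in u+Q.$$

PROOF: By (3.1), $\alpha$ is an invertible affine map. Its linear part is triangular with positive diagonal. Conjugates have the same picture, so $\alpha$ preserves $F_G$. Since $\sqrt{F_G(\cdot,u)}$ is $F_G$-Lipschitz, summing along the orbit gives $G(\alpha^Nu)\lesssim1+N^2$ for $N\in\mathbb Z$.

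Thus $\alpha^Nu$ grows at most linearly in both directions. It is an exponential polynomial in $N$ with positive bases, so it equals $u+N(\alpha u-u)$. The bound on $G$ now gives $\alpha u-u\in Q$. ∎

**Lemma 3.2.** *If the picture $G$ at $(x,\delta)$ is not homogeneous, there is a definable $F$-Lipschitz function $\rho\geqslant0$ with $\rho(x)^2\asymp\delta$.*

PROOF: Choose $\lambda$ for which no matrix $A$ exists, and put
$$\Theta(z,t)=\inf_A\sup_{|u|\leqslant1}\big|F(z,z+Au)/t-G(u)\big|,$$
where $A$ ranges over matrices that keep $z+Au$ in $2\Omega$. There is a real $\varepsilon>0$ such that $\Theta(z,t)\ll1$ and $\Theta(z,\lambda t)>\varepsilon$ whenever the picture at $(z,t)$ is $G$. In that case the set $\{t'\mid\Theta(z,t')<\varepsilon\}$ has a boundary point $\asymp t$.

These boundary points lie in $k\langle z\rangle$, and their number is bounded independently of $z$. In particular we may assume $\delta=\delta(x)$ for a definable function $\delta(\cdot)$.

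We claim that $\delta(x')+F(x,x')\gtrsim\delta(x)$ for all conjugates $x'$. Otherwise take a violating $x'$ and, by saturation, a sequence in which each pair $(x_i,x_{i+1})$ is conjugate to $(x,x')$. Then $\delta(x_{i+1})\ll\delta(x_i)$, and $F(x_i,x_N)\ll\delta(x_i)$ for $i<N$. So the picture at $(x_N,\delta(x_i))$ is $G$ for every $i\leqslant N$. For large $N$ this gives too many boundary points.

By (F1), the claim holds on a definable set $W\ni x$ on which $\delta(\cdot)>0$. Take $\rho(z)=\inf_{x'\in W}\sqrt{\delta(x')+F(z,x')}$. ∎

**Lemma 3.3.** *Let $G$ be homogeneous. Then $V+Q=\mathbb R^m$. Moreover, if $b\ne0$ and $\nabla G(b)\perp Q$, then $F_G(b,b+\cdot)$ is not homogeneous.*

PROOF: The matrices $A/\sqrt\lambda$ with $G\circ A=\lambda G$ and $\lambda\geqslant1$ are bounded. Their limits as $\lambda\to\infty$ form a nonempty compact semigroup, which contains an idempotent $E$. By (2.1), $G(tEu)\lesssim t^2G(u)$, so the range of $E$ lies in $Q$. If $Ev=0$, then $\lambda G(v/\sqrt\lambda)\to0$ along a sequence, and (2.1) gives $v\in V$. Hence $V+Q=\mathbb R^m$.

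Suppose the shifted picture at $b$ is homogeneous. Choose $A_\lambda$ semialgebraically, so that it is $C^1$ for small $\lambda$. Put $u_\lambda=A_\lambda b$ and
$$\pi_\lambda=\nabla G(u_\lambda)=\lambda A_\lambda^{-T}\nabla G(b)\ne0.$$
The shifted picture at $u_\lambda$ is homogeneous, so its spaces satisfy $V_\lambda+Q=\mathbb R^m$. Since $A_\lambda Q=Q$, the derivative $\pi_\lambda'$ annihilates $Q$. By (3.2) it also annihilates $V_\lambda$. So $\pi_\lambda$ is constant for small $\lambda$. But $u_\lambda\to0$ and hence $\pi_\lambda\to0$, a contradiction. ∎

**Theorem 3.4.** *There is a definable map $\Phi:\Omega\to k^N$, for some $N$, such that $F(x,y)\asymp|\Phi(x)-\Phi(y)|^2$ uniformly on $\Omega\times\Omega$.*

PROOF: Let $x\ne y$ be $\mathbb U$-points of $\Omega$, and put $\eta=F(x,y)$. We find a definable $F$-Lipschitz $\psi$ that *separates* them, in the sense that $|\psi(x)-\psi(y)|\gtrsim\sqrt\eta$. By saturation, finitely many such functions then serve for all pairs, and they are the coordinates of $\Phi$.

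*Step 1. Choice of a scale.* For $\delta\geqslant\eta$ put
$$\nu(\delta)=\delta^{-1/2}\max\{\Delta\cdot h\mid F(x,x+h)\leqslant\delta\}.$$
Then $\nu(\eta)\geqslant\sqrt\eta$, $\nu(2\delta)\asymp\nu(\delta)$, and $\nu\lesssim\sqrt\eta$ by (3.2). We first reduce to the case where $\nu(\delta_1)\ll\sqrt\eta$ for some $\delta_1$.

In case (II), the coordinates of $\nabla\varphi$ are $F$-Lipschitz by (3.2). If none separates, then $\eta\ll1$ and $\nu(\delta_1)\ll\sqrt\eta$ for every small real $\delta_1>0$.

In case (I), suppose $\nu\gtrsim\sqrt\eta$ throughout. Choose maximisers $h_\delta$ semialgebraically. By (2.1), $h_\delta/\sqrt\delta$ has a limit $e$ as $\delta\to+\infty$ in $\mathbb U$. This limit satisfies $\Delta\cdot e\gtrsim\sqrt\eta$ and $F(x,x+te)\lesssim t^2$ for all $t$. By (3.1) and (3.2), with $t\to\infty$, the function $\nabla\varphi\cdot e$ is $F$-Lipschitz with some real constant.

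The set of all vectors with this last property and this constant is definable, convex, symmetric and bounded. By John's theorem, each of its members is a combination, with finite coefficients, of finitely many fixed $k$-points of the set. One of these gives a separating function.

So assume $\nu(\delta_1)\ll\sqrt\eta$. In a polynomial relation between $\delta$ and $\nu(\delta)$, the two largest terms are comparable. Hence $[\eta,\delta_1]$ is a finite union of closed intervals on each of which $\nu(\delta)\asymp a\delta^\gamma$. Take the first interval on which $\nu\asymp\sqrt\eta$ fails somewhere, and let $\delta$ be its left endpoint. Then $\gamma<0$, $\nu(\delta)\asymp\sqrt\eta$, and $\nu(\lambda\delta)\leqslant C\lambda^\gamma\sqrt\eta$ for all real $\lambda\geqslant1$. In case (II), $\delta\ll1$.

In the picture at $(x,\delta)$ put
$$\pi=\operatorname{st}\big(T^T\Delta/\sqrt{\eta\delta}\big)\ne0.$$
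For a sufficiently short $e\in Q$, the vector $\sqrt\lambda\,Te$ is admissible in $\nu(\lambda\delta)$ for all real $\lambda\geqslant1$. Letting $\lambda\to\infty$ gives $\pi\perp Q$.

*Step 2. The picture may be assumed not homogeneous.* If $\eta\ll\delta$, then (3.2) gives $\pi\perp V$, so $V+Q\ne\mathbb R^m$. If $\eta\asymp\delta$, then $\pi$ is a positive multiple of $\nabla G(b)$, where $b=\operatorname{st}T^{-1}(y-x)\neq0$. In either case Lemma 3.3 shows that the picture at $x$ or at $y$ is not homogeneous.

Interchange $x$ and $y$ if necessary. By Lemma 3.2 we may replace $\delta$ by the comparable number $\rho(x)^2$ and take $T=T(x)$ definable. We still have $\delta\gtrsim\eta$ and $0\ne\pi\perp Q$.

*Step 3. Separation.* Assume $\rho$ does not separate $x$ and $y$. Let $e$ be a large real multiple of $\pi$, so that $4F(y,x)\leqslant\Delta\cdot Te\asymp\sqrt{\eta\delta}$. Put $z(x')=x'+T(x')e$ and
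$$\psi(v)=\inf_{x'\in W}\Big(\sqrt{F(v,z(x'))}+C|\rho(v)-\rho(x')|\Big).$$
We can choose a definable $W\ni x$ and a real $C$ with the following property: if the bracket at $v=x$ is at most $2\sqrt{F(x,z(x))}$, then
$$\Delta\cdot(z(x')-x)\geqslant\tfrac12\,\Delta\cdot Te.$$
Otherwise saturation gives a conjugate $x'$ that violates this inequality and has $F(x,x')\lesssim\delta$ and $\rho(x')\approx\rho(x)$. This contradicts Lemma 3.1, because $\pi\perp Q$.

Choose $x'$ attaining $\psi(x)$ up to an error $\ll\sqrt\eta$. By (3.3),
$$F(x,z(x'))-F(y,z(x'))\geqslant\tfrac14\,\Delta\cdot Te.$$
Both values of $F$ are $\lesssim\delta$, so their square roots differ by $\gtrsim\sqrt\eta$. Since $\rho$ does not separate, $\psi$ does. ∎

## 4. Kernels Comparable to a Squared Distance

Let $P\subset\mathbb U^l$ be the set of conjugates of a point that is algebraically independent over $k$. The definable functions on $P$ form a field $R\cong k\langle x\rangle$. Order relations between elements of $R$ hold at one point of $P$ exactly when they hold at all points. Let $\mathcal A$ be the ring of functions $\sum\zeta_i\psi_i$ on $P$, with $\zeta_i\in\mathbb U$ and $\psi_i\in R$. Relations such as $Z\lesssim p$ are meant at every point of $P$.

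Call $r\geqslant0$ *small at $x$* if $r\ll\operatorname{dist}(x,H)$ for every nonempty definable $H$ of dimension less than $l$.

**Lemma 4.1.** *Let $r>0$ be small at $x\in P$.*

*(a) If $|h|\lesssim r$, then $x+h\in P$. For $0\ne\psi\in R$ we have $\psi(x+h)\approx\psi(x)$, and $r^{|\alpha|}\partial^\alpha\psi(x)\ll\psi(x)$ for $\alpha\ne0$.*

*(b) For $Y\in\mathcal A$ we have $r^{|\alpha|}\|\partial^\alpha Y\|\leqslant C\|Y\|$. Here $\|\cdot\|$ is the maximum on the cube of radius $r$ about $x$, and the real constant $C$ is independent of $r$.*

PROOF: (a) The segment from $x$ to $x+h$ meets no definable hypersurface, so $x+h\in P$. We may move one coordinate at a time, say $x_l$. Put $K_0=k\langle x_1,\dots,x_{l-1}\rangle$. For $a\in K_0$ we have $|x_l-a|\gg r$. Factorisation into linear and quadratic factors gives $\psi(x+h)\approx\psi(x)$ for $\psi\in K_0(x_l)$. Every nonzero element of $R$ has a power that is $\approx$ such a function, so the relation holds in general. Applying it to the derivatives too, the mean value theorem gives the last assertion.

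(b) Fix $\partial=\partial_i$. The finitely many $\psi$ occurring in $Y$ are annihilated by an operator $(\partial-a_M)\cdots(\partial-a_1)$, $M\geqslant2$, in which the $a_j$ are logarithmic derivatives of elements of $R$. Indeed, one can eliminate the $\psi$ one at a time. By (a),
$$r^M\|\partial^MY\|\ll\sum_{j<M}r^j\|\partial^jY\|.$$
By the Landau–Kolmogorov inequality, the right side is at most $C(\|Y\|+r^M\|\partial^MY\|)$. Hence $r\|\partial Y\|\leqslant 2C\|Y\|$. Now iterate. ∎

**Lemma 4.2.** *Let $x\in P$ be finite and $l\geqslant1$. After permuting coordinates and changing signs, $x=(y,z)$ with $z$ nonempty, and one of the following holds. Here $K=k\langle y\rangle$ and $w=z-\theta(y)$, with $\theta$ definable and having a real Lipschitz constant.*

*(A) For some $\theta$, $w$ is a single positive infinitesimal. It is small at $y$ and is not $\asymp$ to any element of $K$.*

*(B) For every nonempty definable $H$ of dimension less than $l$, there are $\theta$ and $r\in K$ such that $|w|\ll r\ll\operatorname{dist}(x,H)$ and $r$ is small at $y$.*

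PROOF: Let $D_j$ be the set of positive $r\in k\langle x\rangle$ such that $r\gtrsim\operatorname{dist}(x,H)$ for some definable $H$ of dimension at most $j$. Put $D_{-1}=\emptyset$, and take the least $j$ with $D_j=D_{l-1}$.

Let $r\in D_j\setminus D_{j-1}$. Some point $a$ of transcendence degree $j$ has $|x-a|\lesssim r$. Write $a=(a',\theta(a'))$ by (F2). Then $r$ is small at $a'$, since otherwise the graph of $\theta$ over a set of dimension less than $j$ would put $r$ in $D_{j-1}$. For the corresponding splitting $x=(y,z)$, it follows that $r$ is small at $y$ and $|w|\lesssim r$. Also $|w|\in D_j$. One splitting serves for arbitrarily small members of $D_j$.

Suppose $D_j$ has a least $\asymp$-class, and take $r$ in it. If $w$ had two coordinates, some nonzero real linear form in $w$ would be $\ll r$. If $w\asymp b\in K$, then $w-\lambda b\ll r$ for some real $\lambda$. Either case gives a hypersurface at distance $\ll r$. So (A) holds.

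Otherwise choose $\theta_1,\theta$ with $|z-\theta(y)|\ll|z-\theta_1(y)|\ll\operatorname{dist}(x,H)$, the middle term being small at $y$. Then (B) holds with $r=|\theta(y)-\theta_1(y)|$. ∎

Let $\mathcal A_K\subset\mathcal A$ be the corresponding ring of functions of $y$.

In case (A), the fibre of $P$ over $y$ is the interval of values realising the cut of $w$ in $K$. It is closed under positive real multiples. By Lemma 4.1(a) it does not change when $y$ moves by a small amount. By (F1), an estimate valid on $P$ remains valid for all positive $w$ in an interval
$$[a(y),b(y)],\qquad a,b\in K,\quad 0\leqslant a\ll w\ll b.\tag{4.1}$$

The *basic infinitesimals* are the infinitesimals of $K$, together with:

- in case (A), the infinitesimals $aw^{\pm1/M}$ with $0<a\in K$ and $M$ a positive integer;
- in case (B), the coordinates of $w/r$.

A *multiplier* is a finite constant times a real Nash germ evaluated at basic infinitesimals.

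**Lemma 4.3.** *Let $Z\in\mathcal A$.*

*(A) We can write $Z=\sum e_iw^{\gamma_i}Y_i$, with multipliers $e_i\approx1$, distinct rationals $\gamma_i$, and $Y_i\in\mathcal A_K$. Each $w^{\gamma_i}Y_i$ is $\lesssim\max_\lambda|Z(y,\lambda w)|$, where $\lambda$ runs over a finite set of positive reals.*

*(B) For any open definable $W\supset P$, we can choose $\theta,r$ so that $Z=\sum e_iY_i$ with multipliers $e_i$ and $Y_i\in\mathcal A_K$. Moreover, the tube $\{(y,\theta(y)+ru)\mid|u|\leqslant1\}$ lies in $W$, and $Y_i(y)\lesssim\sup|Z|$ over this tube.*

PROOF: Put $L=K(w^{\mathbb Q})$ in case (A). Dividing numerator and denominator by the dominant monomial of the denominator shows that every finite element of $L$ is a multiplier.

Put $L=K(z)$ in case (B). By Lemma 4.1(a) and saturation, a nonzero $\psi\in K[z]$ varies by at most a factor $2$ within a distance $\asymp\operatorname{dist}(x,H)$, for some $H$. For $\theta,r$ as in Lemma 4.2, $\psi(\theta+ru)/\psi(\theta)-1$ is then a polynomial in $u$ with infinitesimal coefficients in $K$. So $L$ has the value group of $K$, and any finitely many finite elements of $L$ are multipliers for a common choice of $\theta,r$.

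In both cases $R/L$ is algebraic with the same value group and residue field. By (F5), $R$ is the henselisation of $L$. By (F4), each finite element of $R$ is a Nash germ evaluated at infinitesimals of $L$, and so is a multiplier.

(A) Each nonzero $\psi\in R$ is $\approx aw^\gamma$ for some $a\in K$ and a unique *exponent* $\gamma$. If $\gamma\ne0$, the mean value theorem on $[w,2w]$ shows that $\partial_w\psi$ has exponent $\gamma-1$. If $\psi\notin K$, some $\psi-a$ with $a\in K$ has nonzero exponent. Otherwise every polynomial in $\psi$ over $K$ would have exponent zero, and so would $w$, which is algebraic over $K(\psi)$.

It follows by induction that every finite-dimensional $K$-subspace of $R$ has a basis with distinct exponents. Divide by one nonzero member, apply the induction hypothesis to the space of derivatives, and subtract suitable elements of $K$ from the antiderivatives. This gives the expansion. The estimate follows by inverting a generalised Vandermonde matrix.

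(B) Write $Z=\sum a_iU_i(\mu,u)$, where $a_i\in\mathcal A_K$, $u=w/r$, and $\mu$ is a tuple of infinitesimals of $K$. Take $r$ so small that the tube lies in $W$ and $Z$ is Nash on it. By the identity theorem, the formula holds for all $u$ in a small real ball.

Expand $U=(U_i)=\sum U_\alpha(\mu)u^\alpha$. The module generated by the $U_\alpha$ is generated by those with $|\alpha|\leqslant M$, for some $M$. Krull's intersection theorem gives
$$U=\sum_{|\alpha|\leqslant M}U_\alpha(\mu)E_\alpha(\mu,u),\qquad E_\alpha\equiv u^\alpha\bmod(u)^{M+1}.$$
Thus $Z=\sum E_\alpha Y_\alpha$. The real germs $E_\alpha(0,u)$ are linearly independent, so evaluation at finitely many real $u$ gives the estimate. ∎

In the rest of this section, $O$ and $o$ have an algebraic meaning. Let $p$ be a sum of squares in $\mathcal A$.

- $Z=O(p)$ means that $Cp\pm Z$ are sums of squares for some real $C$.
- $Z=o(p)$ means that this holds for every real $C>0$.
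- $Z=O(\sqrt p)$ and $Z=o(\sqrt p)$ mean the same for $Z^2$.

The usual rules for sums and products hold, by expanding $(\varepsilon Y\pm Z/\varepsilon)^2$.

Let $e$ belong to the ring generated by finite constants and finite elements of $R$. If $Z=O(p)$, then
$$eZ=(\operatorname{st}e)Z+o(p).\tag{4.2}$$
It suffices to check this for an infinitesimal $e$ of $R$ or of $\mathbb U$. Then $\varepsilon\pm e$ are squares, and
$$(\varepsilon+e)(Cp+Z)+(\varepsilon-e)(Cp-Z)=2(\varepsilon Cp+eZ).$$

Call $p$ *stable* if every $Z\geqslant0$ in $\mathcal A$ with $Z\asymp p$ is a sum of squares. For stable $p$, $Z\lesssim p$ implies $Z=O(p)$, and $Z\ll p$ implies $Z=o(p)$.

**Theorem 4.4.** *If the points of $P$ are finite, then $p=|x-c|^2+\delta$ is stable for all $c\in\mathbb U^l$ and $\delta\geqslant0$.*

PROOF: We use induction on $l$, the case $l=0$ being trivial. Apply Lemma 4.2, and write $c=(c',c_z)$ and $\xi=y-c'$.

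*Step 1. Every $p_0=|\xi|^2+\delta_0$, $\delta_0\geqslant0$, is stable in $\mathcal A$.* If $Z\lesssim p_0$, then $Z=\sum e_iY_i$ with multipliers $e_i$ and with $Y_i\in\mathcal A_K$, $Y_i\lesssim p_0$. In case (B) this is Lemma 4.3. In case (A), use (4.1) to rewrite $w^\gamma Y$ as $(w/b)^\gamma\cdot b^\gamma Y$ if $\gamma>0$, and as $(w/a)^\gamma\cdot a^\gamma Y$ if $\gamma<0$. If $\gamma<0$ and $a=0$, then $Y=0$.

By induction and (4.2),
$$Z=Y+o(p_0),\qquad Y\in\mathcal A_K,\quad Y\lesssim p_0.\tag{4.3}$$
If $0\leqslant Z\asymp p_0$, then $Y-\kappa p_0$ is a sum of squares for small real $\kappa>0$. Hence so is $Z$.

*Step 2. Reduction to three cases.* Put $c''=c_z-\theta(c')$. Since $\theta$ is Lipschitz, we may replace $p$ by $|\xi|^2+|w-c''|^2+\delta$. If $|w|^2\ll|\xi|^2+|c''|^2+\delta$ on $P$, Step 1 finishes the proof.

In case (B), suppose there is no point of $P$ at which $\sqrt p$ is small. By saturation, $\sqrt p\gtrsim\operatorname{dist}(x,H)$ on $P$ for some $H$, and Step 1 applies for a suitable $\theta$. Otherwise $c\in P$ and $\sqrt\delta$ is small at $c$.

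In case (A), we may assume that $|\xi|+t\lesssim w$ at some point, where $t=|c''|+\sqrt\delta$. Then $c'$ is a conjugate of $y$. There are three possibilities.

- If $t$ is below the fibre over $c'$, then $t\ll w+|\xi|$ on $P$, so $p\asymp|\xi|^2+w^2$.
- If $t$ is in that fibre and $0<c''\asymp t$, then $c''$ is in the fibre too.
- In the remaining case $p\asymp|\xi|^2+(w-t)^2+t^2$, with $t$ in the fibre.

We may therefore assume $p=|\xi|^2+|w-c''|^2+\delta$, and that one of the following holds, with $c=(c',c'')$ in the coordinates $(y,w)$.

- **(A0)** $c''=\delta=0$. Put $s=0$.
- **(A1)** $c\in P$ and $\delta\lesssim s^2$, where $s=c''$.
- **(B)** $c\in P$ and $\sqrt\delta$ is small at $c$. Put $s=r(c')$, so that $|c''|+\sqrt\delta\ll s$.

Fix $Z$ with $0\leqslant Z\asymp p$. In case (B), choose $\theta,r$ for this $Z$ by Lemma 4.3, with $Z\lesssim p$ on $W$.

Call a point of $P$ *near* if $|\xi|$ is small at $c'$, and *far* otherwise. At a near point, $|\xi|+|w|+s$ is small at $c'$. At a far point, $|w|$, $s$ and, in case (B), $r$ are $\ll|\xi|$. By Step 1, any element $\lesssim|\xi|^2$ is $O(p)$, and any element $\ll|\xi|^2$ is $o(p)$.

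*Step 3. Decomposition.* We show that
$$Z=Z_0+\sum eG,\qquad Z_0\lesssim|\xi|^2,\tag{4.4}$$
where each $e$ is a multiplier and each $G$ is one of
$$w^\beta s^{2-\beta}\ \ (0\leqslant\beta\leqslant2),\qquad \xi_iw^\beta s^{1-\beta}\ \ (0\leqslant\beta\leqslant1).$$
Only $\beta=0$ occurs in case (B), and only the largest $\beta$ occurs in case (A0).

In case (B), the $Y_i$ of Lemma 4.3 are $\lesssim|\xi|^2+s^2$. By Lemma 4.1(b), $Y_i(c')\lesssim s^2$, $\nabla Y_i(c')\lesssim s$, and the first-order Taylor remainder is $\lesssim|\xi|^2$ at near points. At far points the last bound is immediate. This gives (4.4).

In case (A), each term of Lemma 4.3 satisfies $w^\gamma Y\lesssim|\xi|^2+w^2+s^2$. Suppose a constant $\zeta$ satisfies $\zeta w^\gamma\lesssim(w+s)^j$ on the fibre over $c'$, where $j\in\{1,2\}$. In case (A1), let $\beta$ be the point of $[0,j]$ nearest to $\gamma$. In case (A0), let $\beta=j$. With $a,b$ from (4.1), put $v=b$, $1$ or $a$ according as $\gamma>\beta$, $\gamma=\beta$ or $\gamma<\beta$. If $v=0$ then $\zeta=0$. Otherwise consider
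$$\zeta\,v(c')^{\gamma-\beta}\,(w/v)^{\gamma-\beta}\,w^\beta.\tag{4.5}$$
This is $w^\gamma$ times an element of $\mathcal A_K$ with value $\zeta$ at $c'$. It is also a multiplier times $w^\beta s^{j-\beta}$. To see this, evaluate the bound on $\zeta$ at $w=v(c')$ if $\gamma\ne\beta$, and at $w=s$ if $\gamma=\beta$ and $s>0$. If $\gamma=\beta$ and $s=0$, then $\zeta$ is finite.

Subtract (4.5) with $\zeta=Y(c')$ and $j=2$. The new $Y$ vanishes at $c'$ and satisfies the same bound. By Lemma 4.1(b), each $\zeta=\partial_iY(c')$ meets the hypothesis with $j=1$, and we subtract $\xi_i$ times (4.5). What remains is $w^\gamma Y$ with $Y$ vanishing to second order at $c'$. It is $\lesssim|\xi|^2$, by Lemma 4.1(b) with radius $|\xi|+w+s$ at near points and trivially at far points. This proves (4.4).

*Step 4. Normal form.* We show that
$$Z=Y+\xi\cdot L(w)+S(w)+o(p),\qquad Y\in\mathcal A_K,\quad Y\lesssim|\xi|^2.\tag{4.6}$$
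In case (A), $L$ and $S$ are combinations, with finite coefficients, of the above $w^\beta s^{1-\beta}$ and $w^\beta s^{2-\beta}$ respectively. In case (B), they are linear and quadratic forms in $(w-c'',\sqrt\delta)$ with finite coefficients.

In case (A0) this follows from (4.2)–(4.4). In the other cases, put
$$\Delta E=E-E(c),\qquad DE=\nabla E(c)\cdot(\xi,\Delta w),\qquad JE=\Delta E-DE.$$
Then
$$J(EG)=E\,JG+G(c)\,JE+\Delta E\,DG.\tag{4.7}$$
A polynomial in $w^{1/M}$ that is nonnegative for $w>0$ is a sum of squares of polynomials in $w^{1/2M}$. So in case (A1), $\Delta(w^\beta s^{1-\beta})=O(\sqrt p)$ for $0\leqslant\beta\leqslant1$. In both cases $JG=O(p)$ for each $G$ in (4.4).

We claim that every basic infinitesimal $\mu$ satisfies
$$s\Delta\mu=\ell(\Delta w)+o(\sqrt p),\qquad s^2J\mu=o(p),\tag{4.8}$$
where $\ell$ is a real linear form, equal to zero in case (A1). Each pointwise estimate below follows from Lemma 4.1(a) at near points, and from $|w|+s\ll|\xi|$ at far points.

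- If $\mu\in K$, then $s\Delta\mu\ll|\xi|$ and $s^2J\mu\ll|\xi|^2$.
- Let $\mu=aw^\gamma$ with $\gamma=1/M$, or $\mu=aw_i$ with $a=1/r$. Put $\lambda=a(c')/a$ and $t=\mu\lambda$, so that $\mu=t-\mu\Delta\lambda$. Here $st$ equals $\mu(c)w^\gamma s^{1-\gamma}$ or $w_i$. We have $s\mu\Delta\lambda=s(t-\mu)\ll|\xi|$, $sD\lambda\ll|\xi|$ and $s^2\mu J\lambda\ll|\xi|^2$. Now use $J\mu=Jt-\mu J\lambda-\Delta\mu\,D\lambda$.
- Let $\mu=aw^{-\gamma}$ with $\gamma=1/M$. Put $t=(w/s)^\gamma$ and $\lambda=\mu t\in\mathcal A_K$. Then $s\Delta\lambda\ll|\xi|$ and $s^2J\lambda\ll|\xi|^2$. Now use $\Delta\mu=\Delta\lambda-\mu\Delta t$ and $J\mu=J\lambda-\mu Jt-\Delta\mu\,Dt$.

This proves (4.8).

Next let $\mu$ be a tuple of basic infinitesimals, and let $z=H(\mu,z)$ be as in (F4). Expanding $H$ about $(\mu(c),z(c))$ gives
$$(I-\partial_zH(c))\Delta z=\partial_\mu H(c)\Delta\mu+\text{a quadratic form in }(\Delta\mu,\Delta z),$$
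with coefficients to which (4.2) applies. The entries of $\Delta\mu$ and $\Delta z$ are infinitesimal. It follows first that $\Delta z=\partial_\mu H(0)\Delta\mu+o(|\Delta\mu|)$. Substituting this back, $\Delta z-\nabla z(\mu(c))\Delta\mu$ is a real quadratic form in $\Delta\mu$ plus $o(|\Delta\mu|^2)$.

By (4.8), every multiplier $e$ therefore satisfies
$$s\Delta e=\ell_1(\Delta w)+o(\sqrt p),\qquad s^2Je=\ell_2(\Delta w)+o(p),$$
with real forms $\ell_j$ of degree $j$, both zero in case (A1).

In (4.4) we have $G(c)\in\{0,s^2\}$, and $DG/s$ is a real linear form in $(\xi,\Delta w)$. Hence (4.7) puts each $J(eG)$ in the form (4.6) and shows that it is $O(p)$. The same holds for $JZ_0=Z_0$ by (4.3).

Finally $Z(c)\lesssim\delta$, and $DZ=Z-Z(c)-JZ\lesssim p$. Evaluating at points of $P$ near $c$ gives $\nabla Z(c)\lesssim s$ in case (A1), and $\nabla Z(c)\lesssim\sqrt\delta$ in case (B). This proves (4.6).

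*Step 5. Completing the square.* Choose a real $\kappa>0$ with $Z\geqslant3\kappa p$. The element $Z-\kappa p$ also has the form (4.6), and we now let $Y,L,S$ refer to it. It suffices to write it as a sum of squares plus $o(p)$.

Let $\xi^TB\xi$ be the quadratic Taylor polynomial of $Y$ at $c'$. Apply Lemma 4.1(b) with radii $N|\xi|$ for all real $N\geqslant1$. It shows that $B$ is finite and that $Y-\xi^TB\xi\ll|\xi|^2$ at near points. So at near points
$$\xi^TB\xi+\xi\cdot L+S\geqslant\kappa p.\tag{4.9}$$

Take $|\xi|$ to be a large real multiple of $w+s$ in case (A). In case (B), take $w=c''$ and let $|\xi|$ be a large real multiple of $\sqrt\delta$, or any positive number small at $c$ if $\delta=0$. This gives $B\succeq(\kappa/2)I$. At far points $Y\approx Z-\kappa p$. Hence $0\leqslant Y\asymp|\xi|^2$ everywhere.

By induction, $Y=|v|^2$ for a vector $v$ over $\mathcal A_K$. Its Jacobian $\Gamma$ at $c'$ satisfies $\Gamma^T\Gamma=B$. Put $M=\tfrac12\Gamma B^{-1}L$ and $S_1=S-|M|^2$. Then
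$$Z-\kappa p=|v+M|^2-2(v-\Gamma\xi)\cdot M+S_1(w)+o(p).$$
We have $|v|\lesssim|\xi|$ and $|M|\lesssim|w|+s$. So the middle term is $\ll|\xi|^2$ at far points. At near points the same follows from Lemma 4.1(b) with radii $N(|\xi|+|w|+s)$. Thus this term is $o(p)$.

It remains to show that $S_1$ is a sum of squares. Put $\xi=-\tfrac12B^{-1}L(w)$ in (4.9). This gives $S_1(w)\geqslant\kappa(|w-c''|^2+\delta)$ for all $w$ in the fibre over $c'$ in case (A), and whenever $|w-c''|$ is small at $c$ in case (B).

- In case (A0), $S_1$ is a positive multiple of $w^2$.
- In case (A1), $S_1(st)/s^2$ is a polynomial in a root of $t$, with finite coefficients and exponents in $[0,2]$. It is at least $\kappa(t-1)^2$ for $t\asymp1$. So its coefficients of $1$ and $t^2$ are at least $\kappa/2$, and it is also positive for infinitesimal and infinite $t>0$. It is therefore nonnegative for all $t>0$.
- In case (B), the quadratic part of $S_1$ is at least $(\kappa/2)|w-c''|^2$. Its minimiser has $|w-c''|\lesssim\sqrt\delta$, where the bound applies. So $S_1$ is a nonnegative quadratic polynomial.

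In each case $S_1$ is a sum of squares in $\mathcal A$. ∎

**Theorem 4.5.** *Let $\Phi:\Omega\to k^N$ be an injective definable map on a definable set. Let $Z(x,y)=\sum a_i(x)b_i(y)\geqslant0$ be a finite sum with definable $a_i,b_i$, and suppose $Z(x,y)\asymp|\Phi(x)-\Phi(y)|^2$ uniformly. Then there is a definable vector function $v$ on $\Omega$ such that, for each $x\in\Omega$, some matrix $\Lambda(x)\succeq0$ satisfies*
$$Z(x,y)=v(y)^T\Lambda(x)v(y)\qquad(y\in\Omega).$$

PROOF: Compose $\Phi$ with inverse stereographic projection, and divide $Z$ by $(1+|\Phi(x)|^2)(1+|\Phi(y)|^2)$. We may thus assume $|\Phi|=1$.

Fix $\mathbb U$-points $x,y$. By (F2), $\Phi(y)=(y',\theta(y'))$ with $y'$ algebraically independent, and $k\langle y\rangle=k\langle y'\rangle$. On the conjugates of $y$ we have $Z(x,\cdot)\asymp|y'-c|^2+\delta$ for suitable $c,\delta$. By Theorem 4.4 and (F1), there are a definable $W\ni y$ and a definable $v$ such that $Z(x,\cdot)=v^T\Lambda v$ on $W$, with $\Lambda\succeq0$.

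For fixed $W$ and $v$, the set $W'$ of those $x$ for which such a $\Lambda$ exists is definable. By saturation, finitely many products $W'\times W$ cover $\Omega\times\Omega$. Refine the sets $W$ to a partition, multiply each $v$ by the indicator functions of the parts, and concatenate the resulting vectors. ∎

## 5. Semidefinite Representation and the Dual Model

**Theorem 5.1.** *There is a computable function $N(n,d)$ such that, for every polynomial $g$ of degree at most $d$ that is quasiconvex on $\mathbb R^n$ and every $\alpha\in\mathbb R$, the set $\{g\leqslant\alpha\}$ has a semidefinite representation of size $N(n,d)$. Its matrices can be chosen as semialgebraic functions of $\alpha$ and the coefficients of $g$.*

PROOF: We first show that $C=\{g\leqslant0\}$ is a shadow over every real closed field $k\supseteq\mathbb R$. If $g\geqslant0$, then $C$ is convex and algebraic, so it is empty or affine. Otherwise we restrict $g$ to a complement of the lineality space of $C$. After an affine change of variables, using John's theorem when $C$ is bounded, Lemma 2.2 applies.

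The map $\Phi$ of Theorem 3.4 is injective, so Theorem 4.5 gives $F(x,y)=v(y)^T\Lambda(x)v(y)$ on $\Omega\times\Omega$. Consider linear functionals $\mathcal L$ on the span of $1$, $y_i$, $\varphi$ and $v_iv_j$, and the shadow
$$\big\{(x,t)\bigm| x\in\Omega,\ \exists\mathcal L:\ \mathcal L1=1,\ \mathcal Ly=x,\ \mathcal L\varphi\leqslant t,\ \mathcal L(vv^T)\succeq0\big\}.$$
Point evaluations show that it contains the epigraph of $\varphi$ over $\Omega$. Conversely, each of its points satisfies
$$t-\varphi(x)\geqslant\mathcal L F(x,\cdot)=\langle\Lambda(x),\mathcal L(vv^T)\rangle\geqslant0.$$
So this epigraph is a shadow, which settles case (I).

In case (II), $\{(x,t)\mid x\in\Omega,\ \varphi(x)\leqslant t\leqslant0\}$ is a bounded shadow contained in $C$. The radius of $\Omega$ is real, so finitely many choices of the vertical direction give such sets covering the boundary of $C$. Their convex hull is $C$.

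For each $N$, having a representation of size $N$ is a first-order condition on the coefficients of $g$. So is quasiconvexity. If no $N$ served for all real $g$, an ultraproduct of counterexamples would give a quasiconvex polynomial over some $k$ whose sublevel set is not a shadow. Hence a uniform $N$ exists. Tarski's decision procedure finds it by testing $N=1,2,\dots$, and semialgebraic choice gives the last assertion. ∎

Strict sublevel sets also have representations of uniformly bounded size. Indeed, if $g(a)<\alpha$, then (Q1) gives
$$\{g<\alpha\}=\{a+t(y-a)\mid g(y)\leqslant\alpha,\ 0<t<1\}.$$
Multiply the LMI for $y$ by $t$, and impose $0<t<1$ by two $2\times2$ blocks with auxiliary variables.

We return to (MP). Suppose that each polynomial piece has degree at most $d$ and depends on at most $\nu$ linear forms in $x$. One may always take $\nu=n$. For $u\in\mathbb R^q$ and $r=1,\dots,q$, consider the system
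$$x\in X,\qquad g_j(x)\leqslant0\ (j\in J),\qquad f(x)\leqq u,\qquad f_r(x)<u_r.\tag{5.1}$$
By Theorem 5.1, its solution set is the projection of that of a block-diagonal LMI
$$A^r_0(u)+\sum_{l=1}^Mz_lA^r_l(u)\succeq0\tag{5.2}$$
of order at most $M$. Apart from the block for $X$, each block depends only on one polynomial piece and on its own level. The number $M$ is independent of $u$ and of all coefficients. For fixed $\nu$ and $d$, it is linear in $n$, the number of pieces, and the size of the representation of $X$.

The dual model is

$$\begin{aligned}\text{(SD)}\qquad\max\quad&(u_1,\dots,u_q)\\ \text{such that}\quad&\langle A^r_l(u),\,U^r_i+W^r_{i-1}\rangle=\begin{cases}-1,&(l,i)=(0,M+1),\\ \ \ 0,&\text{otherwise},\end{cases}\\ &\begin{pmatrix}U^r_i&W^r_i\\ (W^r_i)^T&I\end{pmatrix}\succeq0,\qquad W_0^r=0,\end{aligned}$$

where $1\leqslant r\leqslant q$, $0\leqslant l\leqslant M$ and $1\leqslant i\leqslant M+1$. For fixed $u$, these are linear equations and LMIs in the multipliers $U,W$. Ramana's theorem of the alternative [14] states that, for each $r$, they are solvable if and only if (5.2) is not.

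**Theorem 5.2.** (Weak duality) *If $x$ is feasible for (MP) and $(u,U,W)$ is feasible for (SD), then $f(x)\leqslant u$ does not hold.*

PROOF: Otherwise $x$ would solve (5.1) for some $r$, contrary to the theorem of the alternative. ∎

**Theorem 5.3.** (Strong and converse duality) *A feasible point $x^*$ of (MP) is efficient if and only if there are multipliers $U,W$ such that $(f(x^*),U,W)$ is feasible for (SD). Every such triple is efficient for (SD).*

PROOF: The point $x^*$ is efficient exactly when all $q$ systems (5.1) with $u=f(x^*)$ are unsolvable. By the theorem of the alternative, this is equivalent to the existence of $U,W$. By Theorem 5.2, no feasible point of (SD) has $f(x^*)\leqslant u$. ∎

## 6. Conclusion

Sublevel sets of quasiconvex polynomials on $\mathbb R^n$ have semidefinite representations whose size depends only on the dimension and the degree. For (MP), every efficient solution, proper or not, therefore has a semidefinite certificate. The certificate needs no constraint qualification, no cone of directions of constancy, and no assumption on sums of the functions.

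The argument has two limits. It gives no growth estimate for $N(n,d)$, and it does not cover polynomials that are quasiconvex only on a proper convex subset of $\mathbb R^n$.
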